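\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Full adaptation to smoothness and scale using Gaussian series priors with inverse gamma scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider binary regression on $[0,1]^d$, $d\ge2$, with log-odds $Lh$, where $h$ has unknown smoothness $\beta$ and the scale $L\in[1,\infty]$ is unknown as well. The value $L=\infty$ corresponds to noise-free labels separated by a smooth boundary. We determine the minimax rate, which passes through three regimes as $L$ grows, from $n^{-\beta/(2\beta+d)}$ to $n^{-\beta/(\beta+d-1)}$. We prove that a single hierarchical Gaussian series prior with inverse gamma scaling attains this rate, adaptively in $\beta$, uniformly in $L$ and without logarithmic factors. The heavy tail of the inverse gamma distribution is essential: with a fixed scale, or a (stretched) exponential tail, a power of $n$ is lost. We give applications to boundary detection and to classification with Mat\'ern processes.
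\end{abstract}

\section{Introduction}

A Gaussian prior on a function is usually equipped with a multiplicative scale parameter, which receives a prior of its own. For reasons of conjugacy the standard choice is an inverse gamma prior on the squared scale. Its polynomial tail makes this choice hard to analyse, since general contraction theorems for hierarchical priors, such as those of \citet{SG} and \citet{RS}, ask that extreme parameter values have exponentially small prior probability.

\citet{WZ} overcame this difficulty for randomly truncated series, in models whose statistical distance is equivalent to the $L^2$-norm. They proved adaptation to smoothness, up to a logarithmic factor. The purpose of the random scale, as they explain, is to make the procedure flexible with respect to the size of the unknown function, while for the rate it is usually not needed. Their theorems concern a fixed true function, so they do not tell whether this flexibility is achieved, or whether the heavy tail has any merit. We answer both questions in a model in which the size of the function changes the nature of the estimation problem.

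Suppose we observe $n$ independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$, where
\begin{equation}\label{eq:model}
\PP(Y=1\mid X=x)=\eta_0(x)=\Psi(Lh(x)),\qquad \Psi(t)=\frac1{1+e^{-t}}.
\end{equation}
Here $h$ is a $\beta$-smooth function of size one that changes sign, and $L\in[1,\infty]$. For $L=1$ this is ordinary nonparametric binary regression. For large $L$ the classes are well separated, and the labels are appreciably random only in a strip of width $1/L$ around the surface $\{h=0\}$. For $L=\infty$ we have $\eta_0=1_{\{h>0\}}$ and the problem is to estimate a set. We model $\eta_0$ as $\Psi(f)$, with
\begin{equation}\label{eq:intro}
\begin{split}
J&\sim\text{Poisson or geometric},\\
s^2&\sim\text{inverse gamma},\\
f\mid s,J,\alpha&\sim s\sum_{l\le J}2^{-l\alpha}\sum_kZ_{lk}\psi_{lk},
\end{split}
\end{equation}
where $(\psi_{lk})$ is a wavelet basis and the $Z_{lk}$ are standard Gaussian. This is a $d$-dimensional version of the prior of \citet{WZ}, except that $J$ counts resolution levels instead of terms and that $\alpha$ may be random.

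We prove that the minimax rate for $\eta_0$ in $L^1$ is
\begin{equation}\label{eq:rate}
\eps_n=\max\Big\{(nL^2)^{-\frac{\beta}{2\beta+d}},\ (nL)^{-\frac{\beta}{2\beta+d-1}},\ n^{-\frac{\beta}{\beta+d-1}}\Big\},
\end{equation}
and that the posterior contracts at this rate, although the prior depends on none of $n$, $\beta$ and $L$. In particular, a prior that knows nothing about boundaries attains the rate of a $(d-1)$-dimensional problem when the classes are sufficiently separated. This is due to the heavy tail. With a gamma prior on $s^2$ the rate can be as slow as $n^{-1/2}$ even for noise-free labels from a half-space, and with a fixed scale as slow as $n^{-1/3}$.

The earlier nonparametric results known to us concern the two ends of the range of $L$. For bounded log-odds, rates of order $n^{-\beta/(2\beta+d)}$, in several cases with logarithmic factors, are given by \citet{VZa,VZc}, \citet{SG} and \citet{DG}. \citet{GZ} obtain adaptation to smoothness without logarithms in other models, and \citet{SVZ} study random scaling in white noise. At the other end, $n^{-\beta/(\beta+d-1)}$ is the classical rate for sets with smooth boundaries \citep{MT,Ts04}. \citet{LG} attain it adaptively up to logarithms by putting a prior directly on the boundary of a set that is star-shaped around a known point. (They allow noise throughout the domain, which \eqref{eq:model} does not when $L=\infty$.) Non-adaptive rates for level sets of Gaussian fields are derived by \citet{Afk}. For a linear $h$, the dependence of the estimation error on $L$ was studied by \citet{KG} and \citet{HM}.

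The proof has two ingredients. The first is that a Gaussian series of the right scale only has to be accurate near the surface $\{h=0\}$. Elsewhere it is enough that it is large and has the correct sign, and this costs no more prior mass. The second is a testing argument that needs no tail bounds on the hyperpriors. As in \citet{WZ} it is necessary to localise around the truth, but their finite-dimensional sieves are too large here by a power of $n$, and the statistical distance is not equivalent to a norm on $f$. We use a dichotomy instead. Either the fine details of a prior draw are negligible, or they are so large that the draw can be rejected by looking at coarser levels, inside the strip only. The tests are built from sets in the manner of \citet{Ya} and are analysed with concentration inequalities, as in \citet{GN11}.

Section \ref{sec:prior} describes the priors and Section \ref{sec:main} contains the main results. Two special cases are worked out in Section \ref{sec:app}. Sections \ref{sec:p1}--\ref{sec:p3} contain the proofs.

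\section{Prior model}\label{sec:prior}

Let $d\ge2$ and $I=[0,1]^d$. Fix an orthonormal tensor product basis of $L^2(\RR^d)$ of compactly supported Daubechies wavelets of class $C^S$, where the integer $S\ge2$ is as large as we like. We write $\psi_{lk}$ for the basis functions of level $l\ge0$ whose support meets $I$, multiplied by $2^{-ld/2}$. The translates of the scaling function $\phi$ are included in level $0$. We use the following standard facts \citep{Me,GN16}.
\begin{itemize}
\item[(W1)] $\|\psi_{lk}\|_\infty\lesssim1$ and $\|\nabla\psi_{lk}\|_\infty\lesssim2^l$. The supports at level $l$ have diameter $\lesssim2^{-l}$, and a cube of side $2^{-l}$ meets a bounded number of them.
\item[(W2)] If $h$ is in the H\"older space $C^\beta(\RR^d)$ and $\beta<S$, then $h=\sum h_{lk}\psi_{lk}$ on $I$, with $|h_{lk}|\lesssim\|h\|_{C^\beta}2^{-l\beta}$.
\item[(W3)] For $j\ge1$, the space $V_j$ of functions on $I$ spanned by the $\psi_{lk}$ with $l<j$ contains the affine functions. It is also spanned by $\phi_{jk}=\phi(2^j\cdot-k)$, $k\in\mathbb Z^d$. We have $\sum_k\phi_{jk}=1$ and, for $x,y\in I$,
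\[
\sum_{l<j}2^{(l-j)d}\sum_k\psi_{lk}(x)\psi_{lk}(y)=\sum_k\phi_{jk}(x)\phi_{jk}(y).
\]
\end{itemize}

We assume that the mass function $p$ of $J$ satisfies, for some $C>0$,
\begin{equation}\label{eq:p}
p(j)\gtrsim\exp(-C2^{j(d-1)}),\qquad j=0,1,2,\ldots
\end{equation}
This covers the Poisson and geometric distributions. We will also consider the untruncated series, $J=\infty$. The density $g$ of $s^2$ is assumed to be positive and continuous on $(0,\infty)$ and to satisfy, for some $C'>0$ and every $\kappa>0$,
\begin{equation}\label{eq:g}
g(x)\gtrsim e^{-C'/x}\quad\text{near }0,\qquad g(x)\gtrsim e^{-x^\kappa}\quad\text{near }\infty.
\end{equation}
Examples are inverse gamma and log-normal priors on $s^2$ and the half-Cauchy prior on $s$. The baseline smoothness $\alpha$ has a possibly degenerate distribution $\pi$ on $[\alpha_0,\infty)$, where $\alpha_0>0$. The prior $\Pi$ is the law of
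\begin{equation}\label{eq:prior}
f=s\sum_{l\le J}2^{-l\alpha}\sum_kZ_{lk}\psi_{lk},\qquad J\sim p,\quad s^2\sim g,\quad\alpha\sim\pi,
\end{equation}
where $J$, $s$, $\alpha$ and $Z=(Z_{lk})$ are independent. The main case is that of independent standard Gaussian $Z_{lk}$. To include stationary processes we only require that $Z$ is centered Gaussian and that, for some $\lambda\ge1$ and all finitely supported $z$,
\begin{equation}\label{eq:cov}
\lambda^{-1}\|z\|_2^2\le\operatorname{Var}\sum z_{lk}Z_{lk}\le\lambda\|z\|_2^2.
\end{equation}

\section{Main results}\label{sec:main}

For $\beta>1$ and $R\ge2$, let $\HH^\beta(R)$ be the set of functions $h$ on $\RR^d$ such that
\[
\|h\|_{C^\beta}\le R,\qquad |h|+|\nabla h|\ge1/R\ \text{ on }I,\qquad h\text{ has a zero in }[1/R,1-1/R]^d.
\]
The last two conditions say that there is a decision boundary and that $h$ crosses it with nonzero slope. They make $L$ in \eqref{eq:model} the actual steepness of the log-odds.

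Throughout, the distribution $G$ of $X$ has a density on $I$ with values in $[1/R,R]$. It need not be known. We write $\|\cdot\|_1$ for the norm of $L^1(G)$, $\eta_f=\Psi(f)$, $\Pi_n$ for the posterior and $\hat\eta_n=\int\eta_f\,\Pi_n(df)$ for the posterior mean. Probabilities and expectations under $\eta_0$ and $\eta_f$ carry the subscripts $0$ and $f$. Constants, including those implied by $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $d,\beta,R$ and the prior, but never on $n$, $L$, $h$ or $G$. In particular $L$ may vary with $n$ in an arbitrary way.

\begin{thm}\label{thm:main}
Let $\Pi$ be given by \eqref{eq:prior}, with $p$ and $g$ satisfying \eqref{eq:p} and \eqref{eq:g}. Let $\pi$ have support $[\alpha_0,\infty)$, where $0<\alpha_0\le d$. Then for every $\beta\in(1,S)$ and $R\ge2$ there exist $M$ and $n_0$ such that for all $n\ge n_0$, $L\in[1,\infty]$ and $h\in\HH^\beta(R)$, with $\eps_n$ as in \eqref{eq:rate},
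\begin{equation}\label{eq:contr}
\EE_0\Pi_n\big(f:\|\eta_f-\eta_0\|_1>M\eps_n\big)\le5\exp\big(-\eps_n^{-1/\beta}/4\big).
\end{equation}
Consequently $\EE_0\|\hat\eta_n-\eta_0\|_1\lesssim\eps_n$.
\end{thm}

The prior on $\alpha$ serves only to remove logarithmic factors. For fixed $\alpha$, as in \citet{WZ}, we have the following result.

\begin{thm}\label{thm:fixed}
Let $\alpha>0$ be fixed, let $g$ satisfy \eqref{eq:g} and let $\beta\in(1,S)$.
\begin{itemize}
\item[(i)] Suppose that $p$ satisfies \eqref{eq:p} or that $J=\infty$. If $\alpha/d<\beta<\alpha+(d-1)/2$, then the conclusions of Theorem \ref{thm:main} hold.
\item[(ii)] Suppose that $p$ satisfies \eqref{eq:p} and $1/2<\alpha\le d$. Then they hold for every $\beta\in(1,S)$, with $\eps_n$ replaced by $\eps_{n/\log^2n}$.
\end{itemize}
\end{thm}

The first term in \eqref{eq:rate} is the largest for $L\le n^{1/(2\beta+d-2)}$. The strip is then wider than the resolution $\eps_n^{1/\beta}$ at which $h$ can be estimated, and the problem is $d$-dimensional. For larger $L$ it becomes a regression problem on the $(d-1)$-dimensional boundary. From $L=n^{\beta/(\beta+d-1)}$ onwards the noise no longer affects the rate. None of the three terms can be improved, even if $\beta$, $L$ and $G$ are known.

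\begin{thm}\label{thm:lower}
Let $\beta>1$ and let $R$ be large enough, depending on $\beta$ and $d$. There exist $c>0$ and $n_0$ such that for all $n\ge n_0$ and $L\in[1,\infty]$,
\[
\inf_{\hat\eta}\sup_{h\in\HH^\beta(R)}\EE_0\|\hat\eta-\eta_0\|_1\ge c\eps_n,
\]
where the infimum is over all estimators.
\end{thm}

Finally, it is not enough to require the second part of \eqref{eq:g} for a single $\kappa>0$, however small.

\begin{thm}\label{thm:light}
Let $\alpha_0>1$ and let $p$ satisfy \eqref{eq:p}. Suppose that $-\log g(x)\asymp x^\kappa$ as $x\to\infty$ for some $\kappa>0$, and put $\nu=2\kappa/(1+\kappa)$; or suppose that $s$ is a positive constant, and put $\nu=2$. If $\eta_0(x)=1\{x_1>1/2\}$, then for some $c>0$,
\[
\EE_0\Pi_n\big(f:\|\eta_f-\eta_0\|_1<cn^{-1/(1+\nu)}\big)\to0.
\]
\end{thm}

This $\eta_0$ is of the form \eqref{eq:model} with $L=\infty$, for every $\beta$. Such priors therefore miss the minimax rate by a power of $n$ whenever $\beta>(d-1)/\nu$. For $d=2$ and a gamma prior on $s^2$ this is the case for all $\beta>1$.

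\section{Specific statistical settings}\label{sec:app}

\subsection{Detecting a boundary}

Suppose that $L\ge n^{\beta/(\beta+d-1)}$, for instance that $Y=1\{h(X)>0\}$. The Bayes classifier predicts the label $1$ on $\{\hat\eta_n>1/2\}$. By \eqref{eq:layers} below, $\|\eta_0-1_{\{h>0\}}\|_1\lesssim1/L$. Theorem \ref{thm:main} therefore gives
\[
\EE_0\,G\big(\{\hat\eta_n>1/2\}\,\triangle\,\{h>0\}\big)\le2\,\EE_0\|\hat\eta_n-1_{\{h>0\}}\|_1\lesssim n^{-\beta/(\beta+d-1)}.
\]
For $L=\infty$ the left-hand side is the probability of misclassifying a new point, and the rate is optimal by Theorem \ref{thm:lower}. The set $\{h>0\}$ may have several components and holes. Neither its topology nor the smoothness of its boundary has to be known, nor the fact that the labels are free of noise.

\subsection{Classification with a Mat\'ern process}

Let $W$ be a continuous, centered, stationary Gaussian process on $\RR^d$ whose spectral density is bounded above and below by multiples of $(1+|\omega|^2)^{-\alpha-d/2}$. Let $f=sW$, with $s^2$ inverse gamma. Choose $S>\alpha+d/2$ and put $Z_{lk}=2^{l(\alpha+d)}\int W\psi_{lk}$. Then $f$ has the form \eqref{eq:prior} on $I$, with $J=\infty$. Moreover, by the wavelet characterisation of Sobolev spaces \citep{Me},
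\[
\operatorname{Var}\sum z_{lk}Z_{lk}\asymp\Big\|\sum z_{lk}2^{l(\alpha+d)}\psi_{lk}\Big\|^2_{H^{-\alpha-d/2}(\RR^d)}\asymp\|z\|_2^2.
\]
So Theorem \ref{thm:fixed}(i) applies. The usual Mat\'ern classifier with an inverse gamma variance attains the exact minimax rate for all $L\in[1,\infty]$ and all $\beta$ with $1\vee(\alpha/d)<\beta<\alpha+(d-1)/2$. For $\alpha=5/2$ and $d=3$ this is the range $1<\beta<7/2$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:fixed}}\label{sec:p1}

\subsection{Preliminaries}

Level sets such as $\{|h|\le t\}$ are subsets of $I$, and $|E|$ is the Lebesgue measure of $E$. Let $\QQ_j$ be the partition of $I$ into dyadic cubes of side $2^{-j}$. Let $m_Q$ be the infimum of $|h|$ over $Q\in\QQ_j$, and $m_{lk}$ its infimum over $I\cap\operatorname{supp}\psi_{lk}$. Put
\[
D_j=D_j(L)=2^{jd}(2^{-j}+1/L),\qquad w_j=2^{-j(d-1)}(2^{-j}\wedge1/L).
\]
Up to constants, $D_j$ bounds the number of cubes that meet the strip $\Sigma=\{|h|\le1/L\}$, and $w_j$ the volume of the strip inside one cube. Note that
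\begin{equation}\label{eq:D}
2^{d-1}D_j\le D_{j+1}\le2^dD_j,\qquad1/L\le w_jD_j\le2/L.
\end{equation}

\begin{lem}\label{lem:geo}
Let $h\in\HH^\beta(R)$, $j\ge0$ and $t>0$.
\begin{itemize}
\item[(i)] $|Q\cap\{|h|\le t\}|\lesssim2^{-j(d-1)}(2^{-j}\wedge t)$ for all $Q\in\QQ_j$.
\item[(ii)] $\#\{Q\in\QQ_j:m_Q\le t\}+\#\{k:m_{jk}\le t\}\lesssim2^{jd}(2^{-j}+t)$.
\item[(iii)] $|\{|h|\le t\}|\gtrsim t\wedge1$.
\end{itemize}
\end{lem}

\begin{proof}
Since $\beta>1$, the gradients of the functions in $\HH^\beta(R)$ are equicontinuous. So there is a constant $j_0$ such that throughout each cube of $\QQ_{j_0}$, either $|h|\ge1/(4R)$, or one fixed partial derivative has absolute value at least $1/(4R\sqrt d)$. For $j\ge j_0$ and $t<1/(4R)$, (i) follows from Fubini's theorem. The other cases follow by enlarging the constant.

A cube with $m_Q\le t$ is contained in $\{|h|\le t+C2^{-j}\}$, which has volume $\lesssim t+2^{-j}$ by (i) applied to $Q=I$. Together with (W1) this gives (ii).

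For (iii), let $x_0$ be a zero of $h$ in $[1/R,1-1/R]^d$. On a cube of fixed size in $I$ around $x_0$, some $|\partial_ih|$ is bounded below by a constant. Hence every line in direction $i$ that passes within a small fixed distance of $x_0$ contains a zero of $h$ in this cube. Next to that zero, $|h|\le t$ on a segment of length $\gtrsim t\wedge1$.
\end{proof}

Summing (i) and (ii) over the layers $i-1\le L|h|<i$ shows that for fixed $c>0$, all $L\in[1,\infty)$ and $Q\in\QQ_j$,
\begin{equation}\label{eq:layers}
\int_Qe^{-cL|h|}\lesssim w_j,\quad\int_Ie^{-cL|h|}\lesssim\frac1L,\quad\sum_{Q\in\QQ_j}e^{-cLm_Q}+\sum_ke^{-cLm_{jk}}\lesssim D_j(L).
\end{equation}

We need two facts about $Z$. By \eqref{eq:cov}, the squared Cameron--Martin norm of a finitely supported sequence $z$ is at most $\lambda\|z\|_2^2$. The shift inequality for symmetric sets \citep[Lemma 5.2]{VZb} and the inequality of \citet{Si} then give, for $a_{lk}\in(0,\infty]$,
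\begin{equation}\label{eq:sidak}
\PP\big(|Z_{lk}-z_{lk}|\le a_{lk}\text{ for all }l,k\big)\ge e^{-\lambda\|z\|_2^2/2}\prod_{l,k}\PP(|Z_{lk}|\le a_{lk}).
\end{equation}
Secondly, if $F(Z)$ is almost surely finite and $|F(z+y)-F(z)|\le b\|y\|_2$ for $y\in\ell^2$, then the Gaussian concentration inequality states that
\begin{equation}\label{eq:conc}
\PP\big(F(Z)>\EE F(Z)+t\big)\le e^{-t^2/(2\lambda b^2)},\qquad t>0.
\end{equation}

\subsection{Prior mass}

We measure the distance to the truth by
\[
\chi(f)=\int\frac{(\eta_f-\eta_0)^2}{\eta_f(1-\eta_f)}\,dG.
\]

\begin{thm}\label{thm:pm}
Let $1<\gamma\le\beta<S$ and suppose that $\pi$ charges the interval $(\gamma-(d-1)/2,\,d\gamma)$. Let $g$ satisfy \eqref{eq:g}. Assume that $p$ satisfies \eqref{eq:p}, or that $J=\infty$ and $\gamma=\beta$. Then there is a constant $C$ such that for all $h\in\HH^\beta(R)$, $L\in[1,\infty]$ and $j\ge1$, with $\delta=2^{-j\beta}$,
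\[
-\log\Pi\Big(f:\chi(f)\le\frac{C\delta^2}{\delta+1/L}\Big)\le C\big(1+(\beta-\gamma)j\big)^2D_j.
\]
\end{thm}

\begin{proof}
Put $\Lambda=L\wedge\delta^{-1}$ and $D_l'=D_l(\Lambda)$. Since $\delta\le2^{-j}$ we have $D_j'\le2D_j$. Define the increasing function
\[
\tau(m)=\min\{\delta e^{\Lambda m/8},\ \delta+m\},\qquad m\ge0,
\]
which is the error that we can afford at a point where $|h|=m$. By Lemma \ref{lem:chi} below it suffices to bound the prior probability that
\begin{equation}\label{eq:tube}
|f/\Lambda-h|\le C_1\delta+\tfrac12\tau(|h|)\quad\text{on }I,
\end{equation}
for some constant $C_1$. Write $\tau_{lk}=\tau(m_{lk})$, and note that $\tau_{lk}\le\tau(|h(x)|)$ if $x\in I$ and $\psi_{lk}(x)\ne0$.

\emph{Hyperparameters.} Restrict $\alpha$ to a compact subset of $(\gamma-(d-1)/2,d\gamma)\cap[\alpha_0,\infty)$ of positive probability. All bounds below are uniform on this set. Require that $J=j$ (unless $J=\infty$) and that $s^2\in[x,2x]$, where $x=\Lambda^22^{2j(\alpha-\gamma)}$. For $\Lambda=1$ and $\gamma=\beta$ this is the scale used by \citet{WZ}. We have $2^{-j(d-1)}\le x\le2^{Cj}$. So by \eqref{eq:p}, and \eqref{eq:g} with $\kappa=1/C$, these restrictions hold with probability at least $\exp(-C'2^{j(d-1)})\ge\exp(-C'D_j)$. Given such hyperparameters,
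\[
f/\Lambda=\sum_{l\le J}\rho_l\sum_kZ_{lk}\psi_{lk},\qquad\rho_l\asymp2^{-j\gamma}2^{(j-l)\alpha}.
\]

\emph{Approximation.} Call $(l,k)$ active if $l\le j$ and $\tau_{lk}<C_02^{-l\beta}$. Let $\tilde h$ be the sum of the terms $h_{lk}\psi_{lk}$ with active indices. At a point $x$, the terms with $l>j$ contribute at most $C_1\delta$ to $|h-\tilde h|$. The other omitted terms that do not vanish at $x$ have $2^{-l\beta}\le\tau(|h(x)|)/C_0$. By (W1) and (W2), for a large constant $C_0$,
\[
|h-\tilde h|\le C_1\delta+\tfrac14\tau(|h|).
\]
An active index satisfies $\Lambda m_{lk}\lesssim1+j-l$ or $m_{lk}\lesssim2^{-l}$. By Lemma \ref{lem:geo}(ii) there are $\lesssim(1+j-l)D_l'$ of them at level $l$. Put $z_{lk}=h_{lk}/\rho_l$ for active indices and $z_{lk}=0$ otherwise. Using $|h_{lk}|\lesssim2^{-l\gamma}$ and \eqref{eq:D}, we get
\begin{equation}\label{eq:rkhs}
\|z\|_2^2\lesssim D_j'\sum_{l\le j}(1+j-l)2^{-(j-l)(d-1+2\alpha-2\gamma)}\lesssim D_j.
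\end{equation}

\emph{Small deviations.} Fix $\theta\in(0,\alpha_0/2)$ such that $\alpha+2\theta\le d\gamma$ for all $\alpha$ under consideration. For a small constant $c>0$, the inequalities
\[
\rho_l|Z_{lk}-z_{lk}|\le c2^{-\theta|l-j|}\tau_{lk}\qquad\text{for all $l\le J$ and all }k
\]
imply $|f/\Lambda-\tilde h|\le\tau(|h|)/4$, and hence \eqref{eq:tube}. Let $\zeta(u)=-\log\PP(|\xi|\le1/u)$, with $\xi$ standard normal. This function is increasing and satisfies $\zeta(u)\lesssim\log(1+u)$, as well as $\zeta(u)\lesssim u^q$ for every fixed $q>0$. By \eqref{eq:sidak} and \eqref{eq:rkhs} it remains to prove that
\begin{equation}\label{eq:sb}
\sum_{l\le J}\sum_k\zeta(a_l/\tau_{lk})\lesssim\big(1+(\beta-\gamma)j\big)^2D_j,\qquad\text{where }a_l=c^{-1}\sqrt\lambda\,\rho_l2^{\theta|l-j|}.
\end{equation}
Splitting the values of $m_{lk}$ dyadically and using Lemma \ref{lem:geo}(ii) and $\gamma>1$, we find
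\begin{equation}\label{eq:far}
\#\{k:m_{lk}\le2^{-l}\}\lesssim D_l',\qquad\sum_{k:\,m_{lk}>2^{-l}}m_{lk}^{-1/\gamma}\lesssim2^{ld}.
\end{equation}

First let $l\le j$, and put $b_l=\log(e+a_l/\delta)\lesssim1+(j-l)+(\beta-\gamma)j$. By the definition of $\tau$,
\[
\zeta(a_l/\tau_{lk})\le\zeta\big(e^{b_l-\Lambda m_{lk}/8}\big)+\zeta\big(a_l/(\delta+m_{lk})\big).
\]
The first term is $\lesssim b_l$ for the $\lesssim b_lD_l'$ indices with $\Lambda m_{lk}\le16b_l$, and $\lesssim e^{-\Lambda m_{lk}/16}$ for the others. By \eqref{eq:layers} its sum over $k$ is $\lesssim b_l^2D_l'$. We bound the second term by a multiple of $b_l$ if $m_{lk}\le2^{-l}$, and of $(a_l/m_{lk})^{1/\gamma}$ otherwise. By \eqref{eq:far} its sum over $k$ is at most a constant times
\[
b_lD_l'+2^{ld}a_l^{1/\gamma}\lesssim b_lD_l'+2^{j(d-1)}2^{-(j-l)(d-(\alpha+\theta)/\gamma)}.
\]
Since $D_l'\le2^{-(j-l)}D_j'$ and $d-(\alpha+\theta)/\gamma\ge\theta/\gamma$, the levels $l\le j$ together satisfy the bound in \eqref{eq:sb}.

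Levels $l>j$ occur only if $J=\infty$, and then $\gamma=\beta$ and $a_l/\delta\lesssim2^{-(l-j)\alpha_0/2}$. Since $\tau_{lk}\ge\delta$, the bound $\zeta(u)\lesssim u^q$ with $q$ large gives
\[
\zeta(a_l/\tau_{lk})\lesssim2^{-(l-j)(d+1)}(\delta/\tau_{lk})^{1/\beta}.
\]
By \eqref{eq:layers} and \eqref{eq:far}, $\sum_k(\delta/\tau_{lk})^{1/\beta}\lesssim D_l'+2^{ld}2^{-j}\lesssim2^{(l-j)d}D_j$. These levels therefore contribute $\lesssim D_j$, which completes the proof of \eqref{eq:sb}.
\end{proof}

\begin{lem}\label{lem:chi}
If $f$ satisfies \eqref{eq:tube}, then $\chi(f)\lesssim\Lambda\delta^2\le2\delta^2/(\delta+1/L)$.
\end{lem}

\begin{proof}
Fix $x$ and put $t=\Lambda h(x)$ and $u=f(x)-t$. Since $\Lambda\delta\le1$, we have both $|u|\lesssim\Lambda\delta e^{|t|/8}$ and $|u|\le C+|t|/2$. The logistic function satisfies $\Psi'(t)=\Psi(t)(1-\Psi(t))\asymp e^{-|t|}$ and
\[
\frac{(\Psi(t+u)-\Psi(t))^2}{\Psi'(t+u)}=4\Psi'(t)\sinh^2(u/2)\le e^{-|t|}u^2e^{|u|}\lesssim(\Lambda\delta)^2e^{-|t|/4}.
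\]
By \eqref{eq:layers} the integral over $x$ is $\lesssim\Lambda\delta^2$. This settles the case $\Lambda=L$. If $\Lambda=1/\delta<L$, then $|\eta_0(x)-\Psi(t)|\le e^{-|t|}$. This gives an additional term of order $e^{-2|t|}/\Psi'(t+u)\lesssim e^{-|t|/2}$, whose integral is $\lesssim1/\Lambda=\Lambda\delta^2$.
\end{proof}

\subsection{Sieves, remaining mass and tests}

The only property of the hyperprior used in this subsection is that $\alpha\ge\alpha_0$. Put $\sigma_l=s2^{-l\alpha}1\{l\le J\}$, so that
\begin{equation}\label{eq:decay}
f=\sum_l\sigma_l\sum_kZ_{lk}\psi_{lk},\qquad\sigma_{l+1}\le2^{-\alpha_0}\sigma_l.
\end{equation}
For finite $L$ we write $f_0=Lh$.

\begin{thm}\label{thm:test}
For every $K\ge1$ there exists $M$ with the following property. Let $h\in\HH^\beta(R)$, $L\in[1,\infty]$ and $\eps>0$, and suppose that $N=n\eps^2/(\eps+1/L)\ge1$. Then there exist a set $\FF_n$ and a test $\Phi_n$ such that
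\begin{align}
\Pi(f\notin\FF_n)&\le2e^{-KN},\label{eq:rm}\\
\EE_0\Phi_n&\le e^{-KN},\label{eq:t1}\\
\EE_f(1-\Phi_n)&\le e^{-KN}\quad\text{for all $f\in\FF_n$ with }\|\eta_f-\eta_0\|_1>M\eps.\label{eq:t2}
\end{align}
\end{thm}

\begin{proof}
We use constants $\ell$, $H$, $A$, $M\ge1$. The first does not depend on $K$, and each of the others depends on $K$ and its predecessors.

\emph{Step 1: linear statistics.} For $v:I\to[-1,1]$ define
\[
T(v)=\frac1n\sum_{i=1}^nv(X_i)(Y_i-\eta_0(X_i)),\qquad\Delta_f(v)=\EE_fT(v)=\int v(\eta_f-\eta_0)\,dG.
\]
The summands are bounded by $1$. Under $\PP_f$ their second moment is at most
\[
\int v^2\big(\eta_0(1-\eta_0)+|\eta_f-\eta_0|\big)\,dG\le\frac CL+\int|v||\eta_f-\eta_0|\,dG.
\]
Call $v$ a \emph{witness} for $f$ if $\Delta_f(v)\ge H\eps$ and, in addition, either $v$ vanishes outside $\Sigma$ or $\Delta_f(v)\ge\|\eta_f-\eta_0\|_1/2$. The second moment is then $\lesssim1/L+\Delta_f(v)$. Bernstein's inequality gives a constant $c_1>0$, not depending on $H$, such that
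\begin{equation}\label{eq:bern}
\PP_f(T(v)\le H\eps/2)\le e^{-c_1HN},\qquad\PP_0(T(v)>H\eps/2)\le e^{-c_1HN}.
\end{equation}
The first bound holds for every witness for $f$, and the second for every $v$.

\emph{Step 2: the test for finite $L$.} Let $c_0\le1$ be the constant of Lemma \ref{lem:spread}. Let $j_1\ge1$ be minimal with $c_0D_{j_1}\ge KN$, and let $j_2=j_1+\ell$. By \eqref{eq:D}, $D_{j_2}\lesssim KN$. Let $\CC$ consist of the sets $\{P>f_0\}$ and $\{P>f_0\}\cap\Sigma$ with $P\in V_{j_2}$. It contains $I$ and $\Sigma$, because $V_{j_2}$ contains the constants. Put
\[
T^*=\sup_{E\in\CC}|T(1_E)|.
\]
The restrictions of $V_{j_2}$ to a cube $Q\in\QQ_{j_2}$ form a space of bounded dimension, by (W3). Hence $\{E\cap Q:E\in\CC\}$ has bounded Vapnik--Chervonenkis dimension. For such a class of sets and a fixed function $F$, the empirical process indexed by the products of $F$ with the indicators has expected supremum at most a constant times the $L^2$-norm of $F$ \citep[Theorems 2.6.4 and 2.14.1]{VW}. We apply this with $F(x,y)=1_Q(x)(y-\eta_0(x))$ and sum over $Q$. By \eqref{eq:layers} and \eqref{eq:D},
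\[
\EE_0T^*\lesssim\sum_Q\Big(\frac1n\int_Qe^{-L|h|}\Big)^{1/2}\lesssim\sqrt{\frac{w_{j_2}}n}\sum_Qe^{-Lm_Q/4}\lesssim\sqrt{\frac{D_{j_2}}{nL}}\lesssim\sqrt K\eps,
\]
where we used $N\le nL\eps^2$. The summands have variance $\lesssim1/L$ under $\PP_0$. So Talagrand's inequality \citep[Theorem 3.3.9]{GN16} gives
\[
\PP_0\Big(T^*>2\EE_0T^*+C\sqrt{x/(nL)}+Cx/n\Big)\le e^{-x},\qquad x>0.
\]
Take $x=KN$ and note that $N\le n\eps$. It follows that we can choose $H\ge K/c_1$ such that $\Phi_n=1\{T^*>H\eps/6\}$ satisfies \eqref{eq:t1}.

Let $\FF_n$ be the set of all $f$ with $\|\eta_f-\eta_0\|_1\le M\eps$ or $\EE_f(1-\Phi_n)\le e^{-KN}$, so that \eqref{eq:t2} holds. If $v$ is a signed sum of three indicators of sets in $\CC$, then $T(v)\le3T^*$. By \eqref{eq:bern}, every $f$ that has a witness of this form belongs to $\FF_n$.

\emph{Step 3: remaining mass if $AL\eps\le1$.} Condition on the hyperparameters and put $\sigma=\sigma_{j_1}$. Write $f=f_1+f_2$, where $f_1\in V_{j_2}$ consists of the levels $l<j_2$. Outside an event of probability $2e^{-KN}$, the conclusion of Lemma \ref{lem:tail} holds with $j=j_2$ and, if $\sigma>0$, that of Lemma \ref{lem:spread} holds with $j=j_1$. We show that then $f\in\FF_n$, which proves \eqref{eq:rm}.

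Suppose first that $\sigma>AL\eps$. Take
\[
v=1_\Sigma\big(1\{f_1-2\sigma/3>f_0\}+1\{f_1+2\sigma/3>f_0\}-1\big).
\]
We claim that on $\Sigma$, for a universal constant $c_2\in(0,1)$,
\begin{equation}\label{eq:pw}
v(\eta_f-\eta_0)\ge(1\wedge\sigma)\big(c_21\{|f-f_0|>\sigma\}-6|f_2|/\sigma\big).
\end{equation}
Consider a point where $|f_2|\le\sigma/3$. There $|f-f_0|>\sigma$ implies $v\ne0$. Also, $v\ne0$ implies $v(f-f_0)\ge\sigma/3$, and then $v(\eta_f-\eta_0)\ge c_2(1\wedge\sigma)$ because $|f_0|\le1$. At a point where $|f_2|>\sigma/3$ we use that $v(\eta_{f_1}-\eta_0)\ge0$. This gives $v(\eta_f-\eta_0)\ge-(1\wedge|f_2|)\ge-3(1\wedge\sigma)|f_2|/\sigma$, and \eqref{eq:pw} follows since $c_2\le3|f_2|/\sigma$.

Integrating \eqref{eq:pw} and using the two lemmas and $\sigma_{j_2}\le2^{-\ell\alpha_0}\sigma$, we obtain
\[
\Delta_f(v)\ge\frac{1\wedge\sigma}L\big(c_3-C2^{-\ell\alpha_0}\big),
\]
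with constants $c_3,C>0$ that do not depend on $\ell$ or $K$. We fix the integer $\ell$ such that the last factor is at least $c_3/2$. Since $1\wedge\sigma\ge AL\eps$, we get $\Delta_f(v)\ge c_3A\eps/2$. With $A=1\vee(2H/c_3)$, the function $v$ is a witness.

Suppose next that $\sigma\le AL\eps$, so that $\sigma_{j_2}\le1$. Take $v=2\cdot1\{f_1>f_0\}-1$. At points where $v(\eta_f-\eta_0)<0$ we have $|f-f_0|\le|f_2|$. Lemma \ref{lem:tail} thus gives
\begin{equation}\label{eq:wit}
\Delta_f(v)\ge\|\eta_f-\eta_0\|_1-CA\eps.
\end{equation}
If $M\ge2(CA\vee H)$, then either $\|\eta_f-\eta_0\|_1\le M\eps$ or $v$ is a witness.

\emph{Step 4: the case $AL\eps>1$, including $L=\infty$.} Here we use a different test. For $v=-\operatorname{sign}h$ and every $f$,
\[
\Delta_f(v)\ge\|\eta_f-\eta_0\|_1-2\int\eta_0\wedge(1-\eta_0)\,dG.
\]
The integral is $\lesssim1/L<A\eps$, so an inequality of the form \eqref{eq:wit} holds again. For $M$ large enough, $v$ is a witness for all $f$ with $\|\eta_f-\eta_0\|_1>M\eps$. By \eqref{eq:bern} we can take $\Phi_n=1\{T(v)>H\eps/2\}$ and let $\FF_n$ be the whole space.
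\end{proof}

In the next two lemmas $L$ is finite, $j\ge1$, and $f$ is given by \eqref{eq:decay} with a deterministic sequence $(\sigma_l)$. The constants depend neither on $j$ nor on this sequence.

\begin{lem}\label{lem:tail}
Let $f_2=\sum_{l\ge j}\sigma_l\sum_kZ_{lk}\psi_{lk}$. With probability at least $1-e^{-D_j}$ we have $\int_\Sigma|f_2|\lesssim\sigma_j/L$ and, provided that $\sigma_j\le1$,
\[
\int_I\big(\Psi(f_0+|f_2|)-\Psi(f_0-|f_2|)\big)\lesssim\sigma_j/L.
\]
\end{lem}

\begin{proof}
By (W1) we have $|f_2|\le\sigma_jU_Q$ on $Q\in\QQ_j$, where $U_Q=U_Q(Z)$ and
\[
U_Q(z)=C\sum_{l\ge j}2^{-(l-j)\alpha_0}\max\{|z_{lk}|:\operatorname{supp}\psi_{lk}\cap Q\ne\emptyset\}.
\]
The maximum is over $\lesssim2^{(l-j)d}$ indices, so $\EE U_Q\lesssim1$. Each $U_Q(\cdot)$ is a seminorm. A support of level $l\ge j$ meets a bounded number of cubes, so the Cauchy--Schwarz inequality gives $\sum_QU_Q(z)^2\lesssim\|z\|_2^2$.

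Put $t_Q=Lm_Q$ and $W_Q=(U_Q-t_Q/4)_+$. By \eqref{eq:conc} the $U_Q$ have uniformly sub-Gaussian tails. Hence $\EE W_Q^2\lesssim e^{-t_Q}$, and $\EE\sum_QW_Q^2\lesssim D_j$ by \eqref{eq:layers}. Moreover $(\sum_QW_Q^2)^{1/2}$ is a Lipschitz function of $Z$ with a bounded constant. By \eqref{eq:conc} again,
\begin{equation}\label{eq:W}
\sum_QW_Q^2\lesssim D_j
\end{equation}
with probability at least $1-e^{-D_j}$. On this event, Lemma \ref{lem:geo} and \eqref{eq:D} give
\[
\int_\Sigma|f_2|\lesssim\sigma_jw_j\sum_{Q:\,t_Q\le1}U_Q\lesssim\sigma_jw_j\sum_{Q:\,t_Q\le1}(1+W_Q^2)\lesssim\sigma_j/L.
\]

For the second claim we use that for $u\ge0$,
\[
\Psi(t+u)-\Psi(t-u)\le2ue^{-|t|/2}+(1\wedge u)1\{|t|<2u\}.
\]
The set $Q\cap\{|f_0|<2u\}$ has volume $\lesssim(1\vee u)w_j$, and it is empty unless $t_Q<2u$. Take $u=\sigma_jU_Q\le U_Q$. By \eqref{eq:layers}, the contribution of $Q$ to the integral is at most a constant times
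\[
\sigma_jw_j\big(U_Qe^{-t_Q/4}+U_Q1\{t_Q<2U_Q\}\big).
\]
Both terms in brackets are $\lesssim e^{-t_Q/8}+W_Q^2$. For the first, use $U_Q\le t_Q/4+W_Q$. For the second, suppose that $t_Q<2U_Q$. Then either $U_Q\le1$ and $t_Q<2$, or $U_Q\le U_Q^2\le4W_Q^2$. Summing over $Q$ and applying \eqref{eq:layers}, \eqref{eq:W} and \eqref{eq:D} completes the proof.
\end{proof}

\begin{lem}\label{lem:spread}
There is a constant $c_0\in(0,1]$ such that if $\sigma_j>0$, then with probability at least $1-e^{-c_0D_j}$,
\[
\big|\Sigma\cap\{|f-f_0|>\sigma_j\}\big|\ge c_0/L.
\]
\end{lem}

\begin{proof}
By \eqref{eq:cov} and \eqref{eq:decay}, the covariance matrix of $(\sigma_lZ_{lk})$ dominates the diagonal matrix with entries $\lambda^{-1}\sigma_j^22^{(l-j)d}1\{l<j\}$. In view of (W3) we can therefore represent $f$, in distribution, as
\[
f'+\lambda^{-1/2}\sigma_j\sum_k\xi_k\phi_{jk},
\]
where the $\xi_k$ are independent standard normal variables, independent of the process $f'$. We condition on $f'$. At each point the sum $\sum_k\phi_{jk}=1$ has a bounded number of nonzero terms, so $\sum_k\phi_{jk}^2\gtrsim1$. Thus $f(x)$ is conditionally normal with variance $\gtrsim\sigma_j^2$, and the conditional probability that $|f(x)-f_0(x)|>\sigma_j$ is bounded away from zero.

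By Lemma \ref{lem:geo}(iii), the volume $F$ in the statement has conditional mean $\mu\gtrsim1/L$. Changing $\xi_k$ changes $F$ by at most $e_k=|\Sigma\cap\operatorname{supp}\phi_{jk}|$. We have $e_k\lesssim w_j$ and $\sum_ke_k\lesssim1/L$. The bounded differences inequality gives
\[
\PP(F<\mu/2\mid f')\le\exp\Big(-\frac{\mu^2}{2\sum_ke_k^2}\Big)\le\exp\Big(-\frac c{Lw_j}\Big),
\]
and $1/(Lw_j)\ge D_j/2$ by \eqref{eq:D}.
\end{proof}

\subsection{Completion of the proof}

For Theorems \ref{thm:main} and \ref{thm:fixed}(i), put $\gamma=\beta$ and $n'=n$. For Theorem \ref{thm:fixed}(ii), choose $\gamma\le\beta$ in $(1,\alpha+(d-1)/2)$ and put $n'=n/\log^2n$. In each case the assumptions of Theorem \ref{thm:pm} hold. Let
\[
\eps=\eps_{n'},\qquad r=\eps^{1/\beta},\qquad N=n\eps^2/(\eps+1/L).
\]
We have $1/n'\le\eps\le(n')^{-\beta/(2\beta+d)}$ for all $L$. We claim that
\begin{equation}\label{eq:bal}
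r^{-d}(r+1/L)\le4Nn'/n.
\end{equation}
If $L\eps\le1$, the right-hand side is at least $2n'L\eps^2$, and the first two terms of \eqref{eq:rate} give $n'L\eps^2\ge r^{-d}/L$ and $n'L\eps^2\ge r^{1-d}$. If $L\eps>1$, it is at least $2n'\eps\ge2r^{1-d}$ by the third term, while $1/L<\eps\le r$. This proves \eqref{eq:bal}. In particular $N\ge1/(4r)\ge1$ for large $n$.

Apply Theorem \ref{thm:pm} with $2^{-j}\le r<2^{1-j}$. Then $\delta\le\eps$, $j\lesssim\log n$ and $D_j\lesssim Nn'/n$. We obtain a constant $C_2$ such that the set $B=\{f:n\chi(f)\le C_2N\}$ has $\Pi(B)\ge e^{-C_2N}$.

The rest is the standard argument of \citet{GGV}. Let $\mathcal L(f)$ be the likelihood of $f$ divided by the true likelihood. Then $\EE_0\mathcal L(f)^{-1}=(1+\chi(f))^n$, also for $L=\infty$. By Jensen's inequality, $\EE_0(\int_B\mathcal L\,d\Pi)^{-1}\le e^{C_2N}/\Pi(B)$. Markov's inequality then gives
\begin{equation}\label{eq:den}
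\PP_0\Big(\int\mathcal L\,d\Pi<e^{-(2C_2+1)N}\Big)\le e^{-N}.
\end{equation}
Now apply Theorem \ref{thm:test} with $K=2C_2+2$. Since $\EE_0(1-\Phi_n)\mathcal L(f)\le\EE_f(1-\Phi_n)$,
\[
\EE_0\Pi_n(f:\|\eta_f-\eta_0\|_1>M\eps)\le e^{-KN}+e^{-N}+3e^{(2C_2+1)N}e^{-KN}\le5e^{-N}.
\]
This proves \eqref{eq:contr}. The loss is convex and bounded by $1$, so $\EE_0\|\hat\eta_n-\eta_0\|_1\le M\eps+5e^{-N}\lesssim\eps$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:p2}

Let $r=\eps_n^{1/\beta}$, which tends to $0$ uniformly in $L$. Let $h^*$ be a smooth, compactly supported function that equals $x_1-1/2$ on $I$. Let $b$ be a smooth function with values in $[0,1]$, supported in $(-1/2,1/2)^d$ and equal to $1$ on $[-1/4,1/4]^d$. Consider the points $x^k=(1/2,\ldots,1/2)+rk$, where $k\in\mathbb Z^d$ satisfies $|rk_1|\le1/(4L)$ and $|rk_i|\le1/4$ for $i\ge2$. Their number is $m\gtrsim r^{-d}(r+1/L)$, and the open cubes $Q_k$ of side $r$ around them are disjoint and contained in $I$. For $\omega\in\{0,1\}^m$ put
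\[
h_\omega=h^*+u\sum_k\omega_kb\big((\cdot-x^k)/r\big),\qquad u=ar^\beta.
\]
If the constant $a\le1/4$ is small enough, then $\partial_1h_\omega\ge1/2$ on $I$, and $h_\omega\in\HH^\beta(R)$ for all sufficiently large $R$.

On $Q_k$ the regression function is one of two functions $\eta_k^0\le\eta_k^1$, according to the value of $\omega_k$. We claim that
\begin{equation}\label{eq:sep}
\int_{Q_k}(\eta_k^1-\eta_k^0)\,dG\asymp\Delta:=r^{\beta+d-1}(1\wedge Lr).
\end{equation}
The upper bound holds because $t\mapsto\Psi(L(t+u))-\Psi(Lt)$ is bounded by $Lu$ and has integral $u$ over $\RR$. For the lower bound, note that the integral of this function over $|t-rk_1|\le r/4$ equals
\[
\int_0^u\big(\Psi(L(rk_1+r/4+y))-\Psi(L(rk_1-r/4+y))\big)\,dy,
\]
where $u\le r/4$. If $Lr\le1$, both arguments lie in $[-1,1]$ and the integrand is $\gtrsim Lr$. If $Lr>1$, then $k_1=0$ and the integrand is at least $\Psi(1/4)-\Psi(0)$. This proves \eqref{eq:sep}.

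The squared Hellinger distance between Bernoulli distributions with parameters $\eta^0\le\eta^1$ is at most $2(\eta^1-\eta^0)$. It is also bounded by the symmetrised Kullback--Leibler divergence, which is $\eta^1-\eta^0$ times the difference of the log-odds. So if $\omega$ and $\omega'$ differ in one coordinate, the squared Hellinger distance between the corresponding laws of $(X,Y)$ is at most a constant times
\[
(1\wedge Lr^\beta)\Delta\le\min\{L^2r^{2\beta+d},\,Lr^{2\beta+d-1},\,r^{\beta+d-1}\}=1/n.
\]
The total variation distance between the laws of the two samples is therefore bounded away from $1$. Assouad's lemma \citep[Theorem 2.12]{Ts09} states that in this situation every estimator of $\omega$ makes $\gtrsim m$ errors in expectation, for some $\omega$. Given $\hat\eta$, estimate $\omega_k$ by choosing the nearer of $\eta_k^0$ and $\eta_k^1$ in $L^1(Q_k,G)$. By \eqref{eq:sep} each error contributes $\gtrsim\Delta$ to the loss. The maximal risk is thus $\gtrsim m\Delta\gtrsim r^\beta=\eps_n$. \qed

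\section{Proof of Theorem \ref{thm:light}}\label{sec:p3}

As in \citet{Ca}, we compare the prior mass of a small ball with a lower bound for the denominator of the posterior.

By (W1) we have $\|\nabla f\|_\infty\le sU$, where $U=C\sum_l2^{l(1-\alpha_0)}\max_k|Z_{lk}|$. Since $\alpha_0>1$, this variable has a finite mean and, by \eqref{eq:conc}, a sub-Gaussian tail. For large $t$ it follows that
\[
\Pi(\|\nabla f\|_\infty>t)\le\PP(s^2>t^{2/(1+\kappa)})+\PP(U>t^{\kappa/(1+\kappa)})\le e^{-c_1t^\nu}.
\]
For constant $s$ the same bound holds with $\nu=2$.

Suppose that $\|\nabla f\|_\infty\le t$, where $t\ge2$, and consider a line in the first coordinate direction. If $f\le0$ at the point of the line with $x_1=1/2$, then $f\le1$ on the segment of length $1/t$ to its right. Otherwise $f\ge-1$ on the segment of length $1/t$ to its left. In both cases $|\eta_f-\eta_0|\ge\Psi(-1)$ on that segment. Hence $\|\eta_f-\eta_0\|_1\ge c_2/t$, and
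\begin{equation}\label{eq:small}
\Pi(f:\|\eta_f-\eta_0\|_1<c_2/t)\le e^{-c_1t^\nu}.
\end{equation}

Now let $t_n=n^{1/(1+\nu)}$ and $N=t_n^\nu=n/t_n$. Let $B$ be the set of $f$ with $|f(x)-t_n(x_1-1/2)|\le1$ on $I$. For $f\in B$,
\[
n\chi(f)\lesssim n\int_Ie^{-t_n|x_1-1/2|}\,dx\lesssim N.
\]
By (W3), $x_1-1/2$ is a linear combination of the finitely many $\psi_{0k}$. Given $J=0$ and a scale $s$ bounded away from $0$, the set $B$ therefore has probability $\gtrsim s^{-C}\exp(-Ct_n^2/s^2)$. If $s$ is random, we restrict $s^2$ to $[y,2y]$ with $y=t_n^{2/(1+\kappa)}$, which has probability at least $e^{-CN}$. In both cases $\Pi(B)\ge e^{-C'N}$. The proof of \eqref{eq:den} shows that $\int\mathcal L\,d\Pi\ge e^{-C_3N}$ with probability at least $1-e^{-N}$.

Since $\EE_0\mathcal L(f)\le1$, inequality \eqref{eq:small} with $t=At_n$ yields
\[
\EE_0\Pi_n\big(f:\|\eta_f-\eta_0\|_1<c_2/(At_n)\big)\le e^{-N}+e^{(C_3-c_1A^\nu)N}.
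\]
This tends to $0$ if the constant $A$ is large enough. \qed

\end{document}
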